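\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Consistency for \\ Measure Transport with Kernel Stein Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A posterior distribution can be approximated by pushing a simple reference measure through a map that is chosen to minimise a kernel Stein discrepancy (KSD).
\citet{fisher2021} proved that this procedure is consistent, relying on a substantial theorem which states that the inverse multi-quadric KSD controls weak convergence.
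Here we give a short proof of their result, under the same hypotheses and including the convergence control on which it depends.
The squared discrepancy is written as a mixture of squared Gaussian KSDs, and these are tested against a Gaussian and its gradient.
The argument needs neither a Stein equation nor a Fourier transform.
\end{abstract}

\section{Introduction} \label{sec:intro}

One way to sample approximately from a complicated distribution $P$ is to draw from a simple distribution $Q$ and apply a suitable map $T$.
This idea is shared by \emph{normalising flows} \citep{rezende2015} and \emph{measure transport} \citep{marzouk2016}.
The map is selected from a class $\mathcal{T}$ by minimising a discrepancy between $P$ and the pushforward $T_\# Q$.
\citet{fisher2021} used \emph{kernel Stein discrepancy} (KSD) for this purpose, since it does not involve the normalising constant of $P$ and does not require $T$ to be invertible.
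Their main result, Theorem 2 of that paper, states that approximate minimisers converge weakly to $P$ as the class $\mathcal{T}$ is enlarged.

The difficult part of this result is \emph{convergence control}: a sequence of measures whose KSD tends to zero must converge weakly to $P$.
This is false for Gaussian kernels in dimension $d \geq 3$, because mass can escape to infinity unnoticed \citep[Theorem 6]{gorham2017}.
It is true for the slowly decaying \emph{inverse multi-quadric} kernel \citep[Theorem 8]{gorham2017}, and \citet{fisher2021} quote this fact.
Its original proof has two technical components.
The first solves a Stein equation, using regularity estimates for the Langevin diffusion \citep{eberle2016,gorham2019}, and then truncates and smooths the solution so that it lies in the Hilbert space of the kernel.
The second obtains tightness from a multi-quadric vector field, which is shown to lie in the same space by estimating generalised Fourier transforms.

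Our starting point is that the inverse multi-quadric kernel is a mixture of Gaussian kernels.
A single Gaussian kernel misses mass that is far away relative to its bandwidth, but the mixture puts enough weight on large bandwidths to detect all of it.
We can therefore work entirely with Gaussian test functions, whose norms are known exactly.

This paper makes three contributions:

\begin{itemize}
\item We obtain a tail bound in terms of KSD from one derivative of a Gaussian and one application of the Cauchy--Schwarz inequality (Proposition \ref{prop:tail}).
\item We deduce convergence control by means of Fatou's lemma and Gaussian smoothing (Proposition \ref{prop:control}).
\item We recover the consistency theorem in full (Theorem \ref{thm:main}). The remaining step is dominated convergence, which replaces the Wasserstein estimates and higher-order kernel bounds of \citet{fisher2021}.
\end{itemize}

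The closest earlier work is \citet{barp2024}, who also avoid the Stein equation.
They prove tightness and identify limit points separately, and they relate KSD to the Schwartz distribution $(\nabla \log p)\mu - \nabla \mu$, where $p$ is the target density and $\mu$ is the approximation; we follow them in both respects.
Their results are much more general than ours, and rest on a theory of kernel embeddings of Schwartz distributions together with, for inverse multi-quadric tightness, the vector field of \citet{gorham2017}.
See \citet{kanagawa2022} for an extension to moments and \citet{liu2026} for a recent survey.
The ideas of testing dissipativity against a damped identity field and of smoothing test fields with a Gaussian are taken from \citet{gorham2017}.
Gaussian mixture representations go back to \citet{schoenberg1938} and were applied to kernel discrepancies in \citet{sriperumbudur2009}.
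A related Fourier representation of KSD was used to separate measures in \citet{wynne2022}.
The step that we believe to be new is to apply dissipativity one bandwidth at a time, so that no function has to be constructed in the inverse multi-quadric space.

\paragraph{Outline:}
Section \ref{sec:methods} sets up KSD and its mixture representation, Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} comments on their scope.
The proofs are in Appendix \ref{app:proofs}.

\section{Methods} \label{sec:methods}

We describe the approximation problem in Section \ref{subsec:transport}, collect the standard facts that we need in Sections \ref{subsec:hilbert} and \ref{subsec:ksd}, and decompose KSD in Section \ref{subsec:mixture}.

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for weak convergence, and $\mathcal{P}_q(\R^d)$ for the Borel probability measures on $\R^d$ with a finite $q$th moment.
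The letter $C$ stands for a finite constant that may change between appearances.

\subsection{Measure Transport} \label{subsec:transport}

Let $Q$ be a probability measure on a space $\mathcal{X}$, and let $L^2(Q)^d$ be the space of square-integrable maps $T : \mathcal{X} \to \R^d$.
The \emph{pushforward} $T_\# Q$ is the law of $T(X)$ when $X \sim Q$.
It belongs to $\mathcal{P}_2(\R^d)$ whenever $T \in L^2(Q)^d$.
The aim is to choose $T$ so that $T_\# Q$ is close to a target $P$ on $\R^d$, which has a positive density $p$ and score $s := \nabla \log p$.

\begin{definition}[\citealp{eberle2016,gorham2017}] \label{def:dissipative}
The target $P$ is \emph{distantly dissipative}\footnote{In \citet{fisher2021} the minus sign is printed outside the infimum. This is a misprint of the definition that they cite; see Appendix \ref{app:sign}.} if
\[
\liminf_{r \to \infty} \; \inf_{\|x-y\| = r} \; \frac{-(s(x) - s(y)) \cdot (x-y)}{r^2} > 0 .
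\]
\end{definition}

Throughout, $P$ is distantly dissipative and $s$ is Lipschitz.
It follows that $p$ is $C^1$ and that there are constants $a, b > 0$ with
\begin{equation} \label{eq:drift}
\|s(x)\| \leq C(1 + \|x\|), \qquad d + s(x) \cdot x \leq b - a \|x\|^2 \qquad \text{for all } x \in \R^d .
\end{equation}
To see the second inequality, take $y = 0$ in Definition \ref{def:dissipative}.
For some $a > 0$ and all large $\|x\|$, this gives $s(x) \cdot x \leq s(0) \cdot x - 2a\|x\|^2 \leq -a\|x\|^2$.
The remaining bounded set is covered by choosing $b$ large.

\subsection{Hilbert Spaces} \label{subsec:hilbert}

By a \emph{kernel} we mean a smooth, symmetric, positive definite function $K(x,y)$ on $\R^d \times \R^d$ that depends only on $x - y$.
Let $\mathcal{H}_K$ be its reproducing kernel Hilbert space, and equip the vector fields $f \in \mathcal{H}_K^d$ with the norm $\|f\|_K^2 := \sum_j \|f_j\|_{\mathcal{H}_K}^2$.
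We need only the reproducing property for values and first derivatives \citep[Lemma 4.34 and Corollary 4.36]{steinwart2008}: each $h \in \mathcal{H}_K$ is $C^1$, the functions $K(\cdot,y)$ and $\partial_{y_j} K(\cdot,y)$ belong to $\mathcal{H}_K$, and
\[
h(y) = \langle h, K(\cdot,y) \rangle_{\mathcal{H}_K}, \qquad \partial_j h(y) = \langle h, \partial_{y_j} K(\cdot,y) \rangle_{\mathcal{H}_K} .
\]
In particular, these two functions have squared norms $K(0,0)$ and $\partial_{x_j} \partial_{y_j} K(0,0)$, whatever the value of $y$.
Hence each $h \in \mathcal{H}_K$ is bounded and has bounded first derivatives.

For the Gaussian kernel $g_t(x,y) := e^{-t\|x-y\|^2}$, $t > 0$, the two squared norms are $1$ and $2t$.
Since $x e^{-t\|x\|^2} = (2t)^{-1} \nabla_y g_t(x,0)$, we obtain
\begin{equation} \label{eq:norms}
\big\| x \mapsto x e^{-t\|x\|^2} \big\|_{g_t} = \sqrt{d/(2t)}, \qquad \| v \, g_t(\cdot,z) \|_{g_t} = \|v\| \quad \text{for } v, z \in \R^d .
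\end{equation}

\subsection{Kernel Stein Discrepancy} \label{subsec:ksd}

The \emph{Stein operator} acts on $C^1$ vector fields, and the KSD of $\mu \in \mathcal{P}_1(\R^d)$ is defined from it:
\[
\A f := s \cdot f + \nabla \cdot f = \frac{\nabla \cdot (p f)}{p}, \qquad \D_K(\mu) := \sup_{\|f\|_K \leq 1} \left| \int \A f \dd\mu \right| .
\]
By the reproducing property, $\A f(y) = \langle f, \xi(y) \rangle_K$, where $\xi(y) := s(y) K(\cdot,y) + \nabla_y K(\cdot,y)$.
By \eqref{eq:drift}, $\|\xi(y)\|_K \leq C(1 + \|y\|)$.
Thus $\D_K(\mu) = \| \int \xi \dd\mu \|_K$, which is the familiar closed form \citep{liu2016,chwialkowski2016,gorham2017}
\begin{align}
\D_K(\mu)^2 & = \iint u_K(x,y) \dd\mu(x) \dd\mu(y), \label{eq:closed} \\
u_K(x,y) & := \langle \xi(x), \xi(y) \rangle_K = s(x) \cdot s(y) K + s(x) \cdot \nabla_y K + s(y) \cdot \nabla_x K + \nabla_x \cdot \nabla_y K . \nonumber
\end{align}
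The function $u_K$ is continuous, is linear in $K$, and satisfies
\begin{equation} \label{eq:growth}
|u_K(x,y)| \leq C (1 + \|x\|)(1 + \|y\|),
\end{equation}
with a constant that depends on $K$.

\subsection{KSD as a Mixture over Bandwidths} \label{subsec:mixture}

Fix $c > 0$, $\ell > 0$ and $\beta \in (-1,0)$, and define the inverse multi-quadric kernel and a weight on $(0,\infty)$ by
\[
k(x,y) := \left( c^2 + \frac{\|x-y\|^2}{\ell^2} \right)^{\beta}, \qquad w(t) := \frac{\ell^{-2\beta}}{\Gamma(-\beta)} \, t^{-\beta-1} e^{-c^2 \ell^2 t} .
\]
We abbreviate $\D := \D_k$ and $\D_t := \D_{g_t}$.
Thus $\D(\mu)$ is the quantity denoted $\D_{\mathrm{S}}(P,\mu)$ in \citet{fisher2021}.

\begin{proposition} \label{prop:mixture}
For every $\mu \in \mathcal{P}_1(\R^d)$,
\[
\D(\mu)^2 = \int_0^\infty \D_t(\mu)^2 \, w(t) \dd t .
\]
\end{proposition}

\section{Theoretical Assessment} \label{sec:theory}

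Section \ref{subsec:control} shows that $\D$ controls first the tails of a measure and then weak convergence.
Section \ref{subsec:consistent} applies this to measure transport.

\subsection{Convergence Control} \label{subsec:control}

The following estimate plays the part that the truncation inequality plays in L\'evy's continuity theorem.

\begin{proposition} \label{prop:tail}
For every $\mu \in \mathcal{P}_1(\R^d)$ and $\epsilon > 0$,
\begin{equation} \label{eq:tail}
a \int \big( 1 - e^{-\epsilon \|x\|^2} \big) \dd\mu(x) \leq b \epsilon + C_\epsilon \D(\mu), \qquad C_\epsilon^2 := \frac{d}{2} \int_0^\epsilon \frac{\mathrm{d}t}{t \, w(t)} < \infty .
\end{equation}
\end{proposition}

Near the origin $1/(t\,w(t))$ is of order $t^\beta$.
The finiteness of $C_\epsilon$ is thus exactly the condition $\beta > -1$, which is used nowhere else.
Once escape of mass has been excluded, Gaussian kernels suffice to identify the limit:

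\begin{proposition} \label{prop:control}
If $\mu_n \in \mathcal{P}_1(\R^d)$ and $\D(\mu_n) \to 0$, then $\mu_n \Rightarrow P$.
\end{proposition}

\subsection{Consistent Posterior Approximation} \label{subsec:consistent}

The three assumptions and the theorem below are those of \citet{fisher2021}.

\begin{assumption}[Reference] \label{ass:Q}
The space $\mathcal{X}$ is a complete separable metric space, and $Q$ is a Borel probability measure on it with no atoms.
\end{assumption}

\begin{assumption}[Target] \label{ass:P}
The density $p$ is strictly positive and $P \in \mathcal{P}_2(\R^d)$.
\end{assumption}

\begin{assumption}[Maps] \label{ass:T}
The classes $\mathcal{T}_1 \subseteq \mathcal{T}_2 \subseteq \cdots$ have a union that is a dense subset of some $\mathfrak{T} \subseteq L^2(Q)^d$, and $\mathfrak{T}$ contains a map $T^\star$ with $T^\star_\# Q = P$.
\end{assumption}

\begin{theorem} \label{thm:main}
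Under Assumptions \ref{ass:Q}--\ref{ass:T}, let $P$ be distantly dissipative and let $s$ be Lipschitz with $\int \|s\|^2 \dd P < \infty$.
If the maps $T_n \in \mathcal{T}_n$ are such that
\begin{equation} \label{eq:nearmin}
\D\big( (T_n)_\# Q \big) - \inf_{T \in \mathcal{T}_n} \D(T_\# Q) \to 0 \qquad \text{as } n \to \infty,
\end{equation}
then $(T_n)_\# Q \Rightarrow P$.
\end{theorem}

\section{Discussion} \label{sec:discussion}

The consistency of measure transport with KSD has been reduced to Euler's Gamma integral, the two norms in \eqref{eq:norms}, and textbook measure theory.
The proof also shows which hypotheses matter.
Assumption \ref{ass:Q} and the square-integrability of $s$ are not used, while the Lipschitz and dissipativity conditions enter only through the continuity of $s$ and \eqref{eq:drift}.
The kernel may be replaced by any mixture $\int_0^\infty g_t \, w(t) \dd t$ in which $w$ is positive, has finite moments of all orders, and satisfies $\int_0^1 (t\,w(t))^{-1} \dd t < \infty$; one then uses \eqref{eq:tail} for $\epsilon \leq 1$.

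The argument has two limitations, neither of which affects Theorem \ref{thm:main}.
First, it identifies the limit by compactness and so gives no rate, whereas \citet{gorham2017} bound the bounded Lipschitz metric explicitly.
Second, it relies on a Gaussian mixture representation and on measures with a finite mean.
For other kernels and arbitrary measures, the theory of \citet{barp2024} remains the appropriate tool.

\begin{thebibliography}{99}

\bibitem[Barp et~al.(2024)]{barp2024}
A.~Barp, C.-J. Simon-Gabriel, M.~Girolami, and L.~Mackey.
Targeted separation and convergence with kernel discrepancies.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2209.12835.

\bibitem[Chwialkowski et~al.(2016)]{chwialkowski2016}
K.~Chwialkowski, H.~Strathmann, and A.~Gretton.
A kernel test of goodness of fit.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Eberle(2016)]{eberle2016}
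A.~Eberle.
Reflection couplings and contraction rates for diffusions.
\emph{Probability Theory and Related Fields}, 166:851--886, 2016.

\bibitem[Fisher et~al.(2021)]{fisher2021}
M.~A. Fisher, T.~Nolan, M.~M. Graham, D.~Prangle, and C.~J. Oates.
Measure transport with kernel Stein discrepancy.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2021. arXiv:2010.11779.

\bibitem[Gorham and Mackey(2017)]{gorham2017}
J.~Gorham and L.~Mackey.
Measuring sample quality with kernels.
In \emph{International Conference on Machine Learning}, 2017. Numbering as in arXiv:1703.01717.

\bibitem[Gorham et~al.(2019)]{gorham2019}
J.~Gorham, A.~B. Duncan, S.~J. Vollmer, and L.~Mackey.
Measuring sample quality with diffusions.
\emph{Annals of Applied Probability}, 29:2884--2928, 2019.

\bibitem[Kanagawa et~al.(2022)]{kanagawa2022}
H.~Kanagawa, A.~Barp, A.~Gretton, and L.~Mackey.
Controlling moments with kernel Stein discrepancies.
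arXiv:2211.05408, 2022.

\bibitem[Liu et~al.(2016)]{liu2016}
Q.~Liu, J.~Lee, and M.~Jordan.
A kernelized Stein discrepancy for goodness-of-fit tests.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Liu et~al.(2026)]{liu2026}
Q.~Liu, L.~Mackey, and C.~Oates.
Probabilistic inference and learning with Stein's method.
arXiv:2603.07467, 2026.

\bibitem[Marzouk et~al.(2016)]{marzouk2016}
Y.~Marzouk, T.~Moselhy, M.~Parno, and A.~Spantini.
Sampling via measure transport: An introduction.
In \emph{Handbook of Uncertainty Quantification}. Springer, 2016.

\bibitem[Rezende and Mohamed(2015)]{rezende2015}
D.~J. Rezende and S.~Mohamed.
Variational inference with normalizing flows.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Schoenberg(1938)]{schoenberg1938}
I.~J. Schoenberg.
Metric spaces and completely monotone functions.
\emph{Annals of Mathematics}, 39:811--841, 1938.

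\bibitem[Sriperumbudur et~al.(2009)]{sriperumbudur2009}
B.~K. Sriperumbudur, K.~Fukumizu, A.~Gretton, G.~R.~G. Lanckriet, and B.~Sch\"olkopf.
Kernel choice and classifiability for RKHS embeddings of probability distributions.
In \emph{Advances in Neural Information Processing Systems}, 2009.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}. Springer, 2008.

\bibitem[Wynne et~al.(2022)]{wynne2022}
G.~Wynne, M.~J. Kasprzak, and A.~B. Duncan.
A Fourier representation of kernel Stein discrepancy with application to goodness-of-fit tests for measures on infinite dimensional Hilbert spaces.
arXiv:2206.04552, 2022.

\end{thebibliography}

\newpage
\appendix
\section*{Supplement}

Appendix \ref{app:proofs} proves the four results in the order in which they were stated.
Appendix \ref{app:sign}, which is not needed for the proofs, explains the footnote to Definition \ref{def:dissipative}.

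\section{Proof of Theoretical Results} \label{app:proofs}

\subsection{Proof of Proposition \ref{prop:mixture}}

\begin{proof}
In Euler's integral $A^\beta = \Gamma(-\beta)^{-1} \int_0^\infty r^{-\beta-1} e^{-Ar} \dd r$, put $A = c^2 + \|x-y\|^2/\ell^2$ and $r = \ell^2 t$.
This gives
\[
k(x,y) = \int_0^\infty g_t(x,y) \, w(t) \dd t .
\]
The partial derivatives of $g_t$ of order at most two are bounded by $4(1+t)$, and $\int_0^\infty (1+t) w(t) \dd t < \infty$.
We may therefore differentiate under the integral to obtain $u_k = \int_0^\infty u_{g_t} w(t) \dd t$.
The same bound and \eqref{eq:drift} give $|u_{g_t}(x,y)| \leq C(1+t)(1+\|x\|)(1+\|y\|)$, with $C$ independent of $t$.
The claim now follows from \eqref{eq:closed} and Fubini's theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tail}}

\begin{proof}
Let $f(x) = x e^{-t\|x\|^2}$.
By \eqref{eq:drift},
\[
\A f(x) = \big( d + s(x) \cdot x - 2t\|x\|^2 \big) e^{-t\|x\|^2} \leq b - a \|x\|^2 e^{-t\|x\|^2} .
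\]
Integrating against $\mu$ and using the first norm in \eqref{eq:norms},
\[
a \int \|x\|^2 e^{-t\|x\|^2} \dd\mu(x) \leq b - \int \A f \dd\mu \leq b + \sqrt{\frac{d}{2t}} \, \D_t(\mu) .
\]
Now integrate over $t \in (0,\epsilon)$.
By Tonelli's theorem, the left side becomes the left side of \eqref{eq:tail}.
By the Cauchy--Schwarz inequality and Proposition \ref{prop:mixture}, the right side becomes at most
\[
b\epsilon + \left( \frac{d}{2} \int_0^\epsilon \frac{\mathrm{d}t}{t \, w(t)} \right)^{1/2} \left( \int_0^\epsilon \D_t(\mu)^2 \, w(t) \dd t \right)^{1/2} \leq b\epsilon + C_\epsilon \D(\mu) .
\]
Finally, $1/(t\,w(t))$ is a constant multiple of $t^\beta e^{c^2 \ell^2 t}$, which is integrable on $(0,\epsilon)$ because $\beta > -1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:control}}

\begin{proof}
\emph{Tightness.}
Take $\epsilon = R^{-2}$ in \eqref{eq:tail}.
The integrand exceeds $1/2$ when $\|x\| > R$, so
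\[
\limsup_{n \to \infty} \mu_n(\|x\| > R) \leq \frac{2b}{aR^2} \qquad \text{for all } R > 0,
\]
and $(\mu_n)$ is tight.
By Prokhorov's theorem, it suffices to show that every weak limit point $\mu$ equals $P$.
Passing to a subsequence, we assume that $\mu_n \Rightarrow \mu$.
Letting $n \to \infty$ in \eqref{eq:tail} gives $\int \epsilon^{-1}(1 - e^{-\epsilon\|x\|^2}) \dd\mu(x) \leq b/a$.
Letting $\epsilon \to 0$, Fatou's lemma gives $\int \|x\|^2 \dd\mu(x) \leq b/a$.
In particular, $s$ is $\mu$-integrable.

\medskip
\noindent
\emph{Gaussian test fields.}
By Fatou's lemma and Proposition \ref{prop:mixture},
\[
\int_0^\infty \liminf_{n \to \infty} \D_t(\mu_n)^2 \, w(t) \dd t \leq \lim_{n \to \infty} \D(\mu_n)^2 = 0 .
\]
Hence the set $E := \{ t > 0 : \liminf_n \D_t(\mu_n) = 0 \}$ contains almost every $t > 0$.
Let $t \in E$ and $v, z \in \R^d$.
The function $\A[v \, g_t(\cdot,z)]$ is continuous, and it is bounded because $s$ grows at most linearly.
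Weak convergence and the second norm in \eqref{eq:norms} therefore give
\begin{equation} \label{eq:limit}
\left| \int \A[v \, g_t(\cdot,z)] \dd\mu \right| = \lim_{n \to \infty} \left| \int \A[v \, g_t(\cdot,z)] \dd\mu_n \right| \leq \|v\| \liminf_{n \to \infty} \D_t(\mu_n) = 0 .
\end{equation}

\medskip
\noindent
\emph{Identification.}
Let $\varphi$ be a smooth, compactly supported vector field.
Then $f := \varphi / p$ is $C^1$ with compact support, and $\A f = (\nabla \cdot \varphi)/p$.
Consider its Gaussian smoothing
\[
f^{(t)} := (t/\pi)^{d/2} \int f(z) \, g_t(\cdot,z) \dd z .
\]
Taking $v = f(z)$ in \eqref{eq:limit} and integrating over $z$ in the compact support of $f$ shows that $\int \A f^{(t)} \dd\mu = 0$ for all $t \in E$.
As $t \to \infty$, we have $f^{(t)} \to f$ and $\nabla \cdot f^{(t)} = (\nabla \cdot f)^{(t)} \to \nabla \cdot f$, pointwise and boundedly.
Since $s$ is $\mu$-integrable, dominated convergence along a sequence in $E$ yields
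\[
\int \frac{\nabla \cdot \varphi}{p} \dd\mu = 0 .
\]
As $\varphi$ was arbitrary, the locally finite measure $p^{-1}\mu$ has zero distributional gradient, and so is a multiple of Lebesgue measure.
(Each of its mollifications is a smooth function with zero gradient, hence constant.)
Thus $\mu$ is a multiple of $P$, and both have total mass one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
First, $\D(P) = 0$.
Indeed, for $f \in \mathcal{H}_k^d$, both $pf$ and $\nabla \cdot (pf) = p \A f$ are Lebesgue integrable, by Section \ref{subsec:hilbert}, \eqref{eq:drift} and Assumption \ref{ass:P}.
Integrating by parts against a smooth cutoff $\chi(x/R)$ and letting $R \to \infty$ gives $\int \A f \dd P = \int \nabla \cdot (pf) \dd x = 0$.

Next, use Assumption \ref{ass:T} to choose $S_m \in \bigcup_n \mathcal{T}_n$ within distance $2^{-m}$ of $T^\star$ in $L^2(Q)^d$.
The function $G(x) := \|T^\star(x)\| + \sum_m \|S_m(x) - T^\star(x)\|$ belongs to $L^2(Q)$.
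Hence $S_m \to T^\star$ almost everywhere, with $\|S_m(x)\| \leq G(x)$.
By \eqref{eq:closed}, \eqref{eq:growth}, the continuity of $u_k$ and dominated convergence,
\[
\D\big( (S_m)_\# Q \big)^2 = \iint u_k\big( S_m(x), S_m(x') \big) \dd Q(x) \dd Q(x') \; \longrightarrow \; \D(T^\star_\# Q)^2 = \D(P)^2 = 0 .
\]
The classes $\mathcal{T}_n$ are nested, so the infimum in \eqref{eq:nearmin} tends to zero.
Therefore $\D((T_n)_\# Q) \to 0$.
Each $(T_n)_\# Q$ belongs to $\mathcal{P}_2(\R^d) \subset \mathcal{P}_1(\R^d)$, and Proposition \ref{prop:control} gives $(T_n)_\# Q \Rightarrow P$.
\end{proof}

\section{The Definition of Distant Dissipativity} \label{app:sign}

Definition \ref{def:dissipative} agrees, up to an irrelevant factor of two, with Definition 4 of \citet{gorham2017}, whose theorem is invoked in \citet{fisher2021}.
Placing the minus sign outside the infimum would turn that infimum into a supremum, and the consistency theorem would then be false.

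For example, let $P$ be the product of a standard Gaussian and a Student distribution with three degrees of freedom, so that $s(x) = (-x_1, -4x_2/(3 + x_2^2))$.
The supremum is at least $1$ for every $r$, as is seen by taking $x - y$ along the first axis.
Let $Q = \mathcal{N}(0,I_2)$, $\mathcal{T}_n = \mathfrak{T} = L^2(Q)^2$ and $T_n(x) = (x_1, n x_2)$.
The measure $\mu_n := (T_n)_\# Q$ has score $s_n(x) = (-x_1, -x_2/n^2)$, and integration by parts gives $\int \A f \dd\mu_n = \int (s - s_n) \cdot f \dd\mu_n$.
Since $\|f(x)\| \leq c^\beta \|f\|_k$, we have, with $Z \sim \mathcal{N}(0,1)$,
\[
\D(\mu_n) \leq c^\beta \, \mathbb{E} \left| \frac{Z}{n} - \frac{4nZ}{3 + n^2 Z^2} \right| \to 0
\]
by dominated convergence.
Thus \eqref{eq:nearmin} and all the other hypotheses hold, but $(\mu_n)$ is not tight.

\end{document}
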